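# Generalized Column Subset Selection over the Boolean Semiring: The Threshold at $2^k-1$ Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Column Subset Selection (GCSS) approximates a binary matrix by a Boolean product of rank $k$ whose basis is computed, row by row, from $g$ selected columns. Dan, Hansen, Jiang, Wang and Zhou introduced it, and obtained an approximation ratio exponential in $k$ from $2^k-1$ columns and $O(k2^k)$ bits of advice.

We show that their ratio can be lowered to $3$, while removing even one column makes it unbounded. For fixed $k\ge2$, the best worst-case ratio with $2^k-2$ out of $n$ columns is $\Theta(n^{1/(k-1)})$. As $g$ decreases, the ratio passes through every order $n^{1/r}$, $r=k-1,\dots,1$, and then becomes infinite. For large $k$ the transitions lie asymptotically at the sums of the middle binomial coefficients, and away from them we determine the ratio up to a factor independent of $k$. For $g\ge2^k-1$ and unrestricted $n$, the best ratio is $1+\Theta(\sqrt{2^k/g})$. Finally, with exactly $2^k-1$ columns, $(1+o(1))k2^k$ bits of advice are necessary and sufficient for a bounded ratio.

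## 1 Introduction

Low rank approximation summarizes a data matrix by a product of two thin matrices. For binary data it is natural to take this product over the Boolean semiring, so that each data column is described as a union of basis columns. Given $\mathbf A\in\{0,1\}^{d\times n}$, the least possible error is

$$\mathrm{OPT}_k=\min_{\mathbf U\in\{0,1\}^{d\times k},\ \mathbf V\in\{0,1\}^{k\times n}}\|\mathbf A-\mathbf U\mathbf V\|_F^2. \tag{1}$$

All matrix products below are Boolean, the error counts wrong entries, and $k\ge2$.

Column subset selection asks how well one can do with a basis obtained from a few columns of $\mathbf A$. Dan et al. [4] proved that over $\mathrm{GF}(2)$ some $k$ columns give a ratio of about $k/2+1$, and that this is tight. For the Boolean semiring they allowed Boolean formulas to be applied entrywise to the selected columns. Their framework is as follows.

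**Definition 1 (GCSS).** A *solution with $g$ columns* consists of indices $j_1,\dots,j_g$, not necessarily distinct, a map $\Phi:\{0,1\}^g\to\{0,1\}^k$, and a matrix $\mathbf Q\in\{0,1\}^{k\times n}$. Its basis matrix $\mathbf P$ has $i$th row $\Phi(A_{ij_1},\dots,A_{ij_g})$, and its error is $\|\mathbf A-\mathbf P\mathbf Q\|_F^2$.

Let $\phi(k,g,n)$ be the least $\rho\ge1$ such that every binary matrix with at most $n$ columns, and any number of rows, has such a solution with error at most $\rho\cdot\mathrm{OPT}_k$. It is $\infty$ if there is no such $\rho$. Put $\phi(k,g)=\sup_n\phi(k,g,n)$.

A *scheme with $f$ bits of advice* is a list of at most $2^f$ maps, fixed in advance, from which $\Phi$ must be chosen.

There are only finitely many maps $\Phi$. Hence $\phi(k,g)$ is the best ratio of any scheme whose advice size does not grow with the matrix.

The scheme of [4] selects $2^k-1$ columns and takes an ordering of the nonempty subsets of $[k]$ as advice. Its ratio is proved to be at most $2^k$, and an improvement to $2^{k-1}+1$ is stated. The authors regard an exponential dependence on $k$ as inherent, and argue heuristically that $2^{k/2-1}$ columns are needed. This leaves open how far the number of columns, the advice and the ratio can each be reduced.

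We address all three questions. The exponential dependence turns out to be inherent in the number of columns, but not in the ratio. There are combinatorially defined integers $F_1<F_2<\dots<F_k=2^k-1$ for which the following holds.

| Selected columns | Best ratio |
|---|---|
| $g<F_1$ | $\infty$, once $n\ge2^k$ |
| $F_r\le g<F_{r+1}$ | $\Theta(n^{1/r})$, for fixed $k$ |
| $g=2^k-1$ | between $2$ and $3$, for unrestricted $n$ |
| $g\ge2^k-1$ | $1+\Theta(\sqrt{2^k/g})$, for unrestricted $n$ |

Here $F_1\sim\binom{k}{\lfloor k/2\rfloor}$ is exactly the number of columns needed to factor every matrix of Boolean rank at most $k$. Tolerating noise therefore takes $\Theta(\sqrt k)$ times as many columns as exact factorization. Over $\mathrm{GF}(2)$, both tasks take $k$ columns.

We also prove bounds with constants independent of $k$. They give an asymptotic formula, in terms of $k$ and $n$, for the number of columns needed for any fixed ratio above $3$. Lastly, we show that the advice size of [4] is optimal to first order among schemes with $2^k-1$ columns. Like the results of [4], ours concern existence, and we make no claim of efficiency.

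Section 2 presents the thresholds, and Section 3 the bounds uniform in $k$. Sections 4 and 5 treat additional columns and advice. We conclude in Section 6. The remaining proofs are in Sections 7–10.

### 1.1 Other Related Works

Ban et al. [1] and Fomin et al. [6] gave approximation schemes for (1). Their sampling theorems can be read as GCSS with ratio $1+\varepsilon$. In [6] the number of columns is $O(4^k\varepsilon^{-2}\log(1/\varepsilon))$. We use their rule of fitting each row to a weighted sample, and show that the optimal number is $\Theta(2^k/\varepsilon^2)$. The triangle inequality argument behind the constant $3$ is standard; see [1, Section 1.2]. So is the use of biased coins in sampling lower bounds, which appears for rank one in [3]. We know of no earlier proved lower bound for Boolean GCSS with general $k$.

The closest techniques come from sparsification. Brakensiek and Guruswami [2] bound the size of sparsifiers by two parameters, non-redundancy and chain length. They group weights geometrically for upper bounds and use exponentially growing weights for lower bounds, and we use both devices. Lovett, Meka and Wang [8] reduce the dependence on the length $n$ to essentially one logarithm. For the set system in this paper the non-redundancy is $F_1=\Theta(2^k/\sqrt k)$, so these general upper bounds exceed the trivial $2^k$ in our range of $n$. Also, our lower bounds must hold against every map $\Phi$, whether or not it comes from a sparsifier.

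The estimate $F_1\sim\binom k{\lfloor k/2\rfloor}$ follows from Kleitman's theorem on union-free families [7]. Our estimate for $F_r$ is an analogue of Erdős's theorem on families without long chains [5], and its proof uses Lubell's random chains [9].

## 2 The Column Thresholds

The thresholds come from an extremal problem.

**Definition 2.** A family $\mathcal F$ of nonempty subsets of $[k]$ is *$r$-layered* if its members can be given levels $h(S)\in\{0,\dots,r-1\}$ so that no $S\in\mathcal F$ is a union of proper subsets $T\in\mathcal F$ with $h(T)\ge h(S)$. Equivalently, every $S\in\mathcal F$ has a *pivot* $i(S)\in S$ such that

$$T\in\mathcal F,\quad i(S)\in T\subsetneq S\quad\Longrightarrow\quad h(T)<h(S).$$

Let $F_r$ be the largest size of an $r$-layered family, and write $N=2^k-1$.

**Theorem 3.** *We have $F_1<F_2<\dots<F_k=N$. Moreover, for $n\ge2^k$:*

1. *If $g<F_1$, then $\phi(k,g,n)=\infty$.*
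2. *If $F_r\le g<F_{r+1}$, where $1\le r<k$, then*
$$2^{-3k-1}n^{1/r}\le\phi(k,g,n)\le1+2^{k+1}n^{1/r}.$$
3. *If $g\ge N$, then $\phi(k,g,n)\le3$.*

*In particular, $\phi(k,2^k-2,n)=\Theta(n^{1/(k-1)})$ for fixed $k$.*

The obstruction is already visible for $k=2$. Take columns $\mathbf a_1,\mathbf a_2$ and $n-2$ copies of $\mathbf a_3$. Let the rows of $(\mathbf a_1,\mathbf a_2,\mathbf a_3)$ be $n-2$ copies each of $011,101,111$ and one copy each of $000,001$. Changing $001$ to $101$ makes $\mathbf a_3=\mathbf a_1\vee\mathbf a_2$, so $\mathrm{OPT}_2\le1$. However, omitting any one of the three columns makes two kinds of rows indistinguishable, at a cost of at least $n-2$. The general construction repeats this trade between rare rows and frequent columns at $r+1$ scales.

We now fix the notation used in the proofs.

**Definition 4.** Fix an optimal solution $(\mathbf U,\mathbf V)$ of (1). Below, $S\subseteq[k]$ is nonempty and $Z,Z'\subseteq[k]$ are arbitrary.

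| Notation | Meaning |
|---|---|
| class $S$ | the indices $j$ for which column $j$ of $\mathbf V$ has support $S$ |
| $n_S$ | the size of class $S$ |
| $\mathcal H$ | the family of all $S$ with $n_S>0$ |
| $c_Z(S)$ | $0$ if $S\subseteq Z$, and $1$ otherwise |
| $\mathcal D(Z,Z')$ | the *difference* $\{S:c_Z(S)\ne c_{Z'}(S)\}$ |
| $n(\mathcal X)$, $w(\mathcal X)$ | the sum of $n_S$, or of weights $w_S$, over $S\in\mathcal X\cap\mathcal H$ |

A basis row whose set of zero coordinates is $Z$ produces, when multiplied by $\mathbf V$, the value $c_Z(S)$ on class $S$. We call $c_Z$ a *pattern*. For $i\in S$,

$$\mathcal D(S,S\setminus\{i\})=\{T:i\in T\subseteq S\}. \tag{2}$$

Conversely, every difference $\mathcal D$ satisfies

$$S\in\mathcal D\quad\Longrightarrow\quad\{T:i\in T\subseteq S\}\subseteq\mathcal D\ \text{ for some } i\in S. \tag{3}$$

Indeed, if $S\subseteq Z$ and $S\not\subseteq Z'$, any $i\in S\setminus Z'$ will do.

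Two lemmas reduce the matrix problem to questions about weighted families.

**Lemma 5.** *Let $w$ be a random nonnegative weighting of $\mathcal H$ with $\mathbb E w_S\le\lambda n_S$ for all $S$. Suppose that every outcome has at most $g$ nonzero weights and satisfies $w(\mathcal D)\ge n(\mathcal D)$ for all differences $\mathcal D$. Then $\mathbf A$ has a solution with $g$ columns and error at most $(1+2\lambda)\mathrm{OPT}_k$.*

**Lemma 6.** *Let $\mathcal F$ be a family of more than $g$ nonempty subsets of $[k]$, let $(n_S)_{S\in\mathcal F}$ be positive integers with sum at most $n$, and let $L>0$. Suppose that each $S\in\mathcal F$ has an element $i(S)$ with*

$$\sum_{T\in\mathcal F:\ i(S)\in T\subsetneq S}n_T\le n_S/L.$$

*Then $\phi(k,g,n)\ge(1-g/|\mathcal F|)L$.*

## 3 Bounds Uniform in the Rank

The two bounds in Theorem 3(2) differ by a factor $2^{O(k)}$. This gap can be removed if $g$ is slightly away from the thresholds. Let $B=\binom k{\lfloor k/2\rfloor}$. Let $\Sigma_r$ be the sum of the $r$ largest of $\binom k1,\dots,\binom kk$, with $\Sigma_r=N$ for $r\ge k$.

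**Theorem 7.** *For every $\delta\in(0,1)$ there are constants $C_\delta$ and $k_\delta$ with the following property. Let $k\ge k_\delta$, $r\ge1$ and $n\ge B$ be integers, and put $R=(n/B)^{1/r}$.*

1. *If $g\ge(1+\delta)\Sigma_r$, then $\phi(k,g,n)\le3+\delta+C_\delta R/k$.*
2. *If $g\le(1-\delta)\Sigma_{r+1}$, then $\phi(k,g,n)\ge\delta R/(8k)$.*

Whenever both parts apply, the ratio is $\Theta(1+R/k)$, with constants depending only on $\delta$.

**Corollary 8.** *As $k\to\infty$, we have $F_r\sim\Sigma_r$ uniformly in $1\le r\le k$.*

*Further, fix $\rho>3$, and let $g_\rho$ be the least $g$ with $\phi(k,g,n)\le\rho$, where $n=n(k)$. If $\beta=\log_k(n/B)$ tends to infinity or to a positive non-integer limit, then*

$$g_\rho\sim\Sigma_{\lceil\beta\rceil}.$$

*In particular, if $\beta/\sqrt k\to z\in(0,\infty)$, then $g_\rho/2^k\to\Pr(|\xi|\le z)$ for a standard normal variable $\xi$.*

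**Proof.** The sets of $r$ consecutive sizes form an $r$-layered family, so $F_r\ge\Sigma_r$. If $k\ge k_\delta$ and $g=\lceil(1+\delta)\Sigma_r\rceil<F_r$, then Theorem 3 contradicts Theorem 7(1) as $n\to\infty$. This proves the first claim.

For the second, take a small $\delta<\rho-3$ and note that $R/k=k^{\beta/r-1}$. If $\beta$ has a non-integer limit, apply part 1 with $r=\lceil\beta\rceil$ and part 2 with $r=\lfloor\beta\rfloor$. Then $R/k$ tends to $0$ and to $\infty$ respectively. When $\lfloor\beta\rfloor=0$, the bound $g_\rho\ge B$ comes instead from Lemma 6, applied to the middle layer with $n_S=1$ and $L\to\infty$.

If $\beta\to\infty$, use $r=\lceil(1+\delta)\beta\rceil$ and $r=\lfloor(1-\delta)\beta\rfloor$, and the fact that $\Sigma_r/r$ is non-increasing. In both cases let $\delta\to0$. The last claim follows from the central limit theorem. $\square$

We describe the idea behind Theorem 7(1). Apart from a few exceptions, the classes fall into $r$ bands, in each of which the class sizes differ by a factor $O(R)$. We can afford about one layer of the Boolean lattice per band, and we spend it on a subfamily called the *core*. The other classes are sampled at rate $1/k$, which costs only $o(B)$ columns.

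Sampling estimates the weight of a difference up to an additive error worth about $k^2$ classes. The core has to absorb this error. The next lemma shows that it can do so with a factor $k$ to spare, and this is the factor $1/k$ in the theorem.

Call $S$ *central* if $\bigl||S|-k/2\bigr|\le k^{2/3}$. Write $\mu(\mathcal K)=\sum_{S\in\mathcal K}\binom k{|S|}^{-1}$.

**Lemma 9.** *For every $\varepsilon\in(0,1/10]$ there is a constant $C$ such that, for all large $k$, every family $\mathcal G$ of central sets has a subfamily $\mathcal K$ with $\mu(\mathcal K)\le1/(1-2\varepsilon)$ and*

$$\min\{|\mathcal D\cap(\mathcal G\setminus\mathcal K)|,\ k^2\}\le\frac Ck\,|\mathcal D\cap\mathcal K|\qquad\text{for every difference }\mathcal D. \tag{4}$$

## 4 Selecting More Columns

Above the threshold, the ratio is governed by the number of columns per class.

**Theorem 10.** *For all $g\ge N$,*

$$1+\frac1{16}\sqrt{N/g}\ \le\ \phi(k,g)\ \le\ 1+17\sqrt{N/g}.$$

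*Also, $2\le\phi(k,N)\le3$.*

For the lower bound, we use separated scales to place $N$ coin-guessing problems in a single instance of rank $k$. A selected column helps with only one of them. For the upper bound, we charge the excess error to the classes one at a time, which avoids a union bound over patterns.

**Remark 11.** The lower bounds in Theorems 3, 7 and 10 use only that rows agreeing on the selected columns receive the same approximation. They therefore hold for any output rank. In particular, they apply to ordinary Boolean column subset selection with $g$ basis columns.

## 5 The Size of the Advice

**Theorem 12.** *Every scheme with $N$ columns whose ratio is bounded over all matrices uses at least $k2^k-O(2^k\log k)$ bits of advice. There is a scheme with $N$ columns, ratio at most $3+3/k$, and $k2^k+O(2^k\log k)$ bits of advice.*

The lower bound shows that on suitable instances the ordering of the class sizes can be read off from any successful map $\Phi$. For the upper bound, we add to this ordering a coarse description of the ratios between consecutive sizes. Thus a lower-order amount of extra advice replaces the exponential guarantee of [4] by a constant.

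## 6 Conclusion

The Boolean scheme of Dan et al. uses exactly the least number of columns that permits a bounded ratio, and asymptotically the least advice possible with that many columns. With fewer columns, the ratio is infinite or grows as a root of $n$ determined by layered families.

We have not determined where $\phi(k,2^k-1)$ lies in $[2,3]$. It also remains open how much advice can be saved by selecting more columns.

## 7 Proof of Theorem 3

**Proof of Lemma 5.** In each class $S\in\mathcal H$ choose a column on which $\mathbf U\mathbf V$ makes the fewest errors, say $e_S$ errors. Then $\sum_Sn_Se_S\le\mathrm{OPT}_k$, so some outcome $w$ satisfies $\sum_Sw_Se_S\le\lambda\,\mathrm{OPT}_k$. Select the chosen columns of the classes with $w_S>0$. Let $\Phi$ return a basis row whose pattern is nearest to the selected entries in $w$-weighted Hamming distance, and take $\mathbf Q=\mathbf V$.

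Consider a row with pattern $c_Z$ in $\mathbf U\mathbf V$ and $c_{Z'}$ in $\mathbf P\mathbf V$. Let $\mathcal E$ and $\mathcal E'$ be the families of classes whose selected entry disagrees with $c_Z$ and with $c_{Z'}$. Then

$$n(\mathcal D(Z,Z'))\le w(\mathcal D(Z,Z'))\le w(\mathcal E)+w(\mathcal E')\le2w(\mathcal E).$$

Both products vanish on the zero columns of $\mathbf V$. Summing over the rows therefore gives $\|\mathbf U\mathbf V-\mathbf P\mathbf V\|_F^2\le2\sum_Sw_Se_S$. The triangle inequality for Hamming distance completes the proof. $\square$

**Proof of Lemma 6.** Let $m$ be a common multiple of the $n_S$. The matrix has a group of $n_S$ identical columns for each $S\in\mathcal F$, so its rows are functions on $\mathcal F$. For each $S$ it has $m/n_S$ copies of the following pair of rows: the pattern $c_S$, and the same pattern with its value at $S$ changed from $0$ to $1$.

By (2), the second row differs from $c_{S\setminus\{i(S)\}}$ only on the groups $T$ with $i(S)\in T\subsetneq S$. These contain at most $n_S/L$ columns. A matrix whose rows are all patterns has Boolean rank at most $k$, so $\mathrm{OPT}_k\le|\mathcal F|m/L$.

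Any $g$ columns miss at least $|\mathcal F|-g$ groups. If group $S$ is missed, the two rows of each of its pairs receive the same approximation, which costs at least $n_S$ per pair. The total error is thus at least $(|\mathcal F|-g)m$. $\square$

**The thresholds are distinct.** The levels $h(S)=|S|-1$ show that $F_k=N$. In any layering of all nonempty sets, start from $[k]$ and repeatedly delete an element other than the pivot of the current set. The level drops at each of the $k-1$ steps, so $F_r<N$ for $r<k$.

Now let $\mathcal F$ be $r$-layered and let $S\notin\mathcal F$ be nonempty. We show that $\mathcal F\cup\{S\}$ is $(r+1)$-layered. Put

$$\mathcal U=\{T\in\mathcal F:i(T)\in S\subsetneq T\}.$$

If $\mathcal U$ is empty, give $S$ level $r$ and any pivot. Otherwise take $T_0\in\mathcal U$ of least level. Give $S$ the level and the pivot of $T_0$, and then raise by one the level of every proper superset of $S$.

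The old conditions survive, because a superset of a raised set is also raised. Every member of $\mathcal U$ now has higher level than $S$. Finally, a member $T$ with $i(T_0)\in T\subsetneq S$ was not raised, and its level is below the old level of $T_0$. Hence $F_{r+1}>F_r$ for $r<k$.

**Lower bounds.** For part 1, apply Lemma 6 to a largest $1$-layered family with $n_S=1$. The hypothesis holds for every $L$.

For part 2, take a largest $(r+1)$-layered family and put

$$M=\lfloor(n/2^k)^{1/r}\rfloor\ge2^{-k-1}n^{1/r},\qquad n_S=M^{h(S)}.$$

The sum of the $n_S$ is at most $2^kM^r\le n$, and Lemma 6 applies with $L=M/2^k$. Since $1-g/F_{r+1}\ge2^{-k}$, the bound follows.

**Upper bounds.** Part 3 is Lemma 5 with $w_S=n_S$.

For part 2, put $M=n^{1/r}$. Give each $S\in\mathcal H$ a level $h(S)\in\{0,\dots,r-1\}$ with $M^{h(S)}\le n_S\le M^{h(S)+1}$. Let $\mathcal F$ consist of those $S\in\mathcal H$ that are not a union of proper subsets in $\mathcal H$ of level at least $h(S)$. This family is $r$-layered, so $|\mathcal F|\le g$.

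By induction on $|S|$, every $S\in\mathcal H$ is a union of members of $\mathcal F$ of level at least $h(S)$. If $S$ lies in a difference $\mathcal D$, then by (3) so does one of these members $T$, and $n_S\le Mn_T$. Therefore $n(\mathcal D)\le2^kM\,n(\mathcal D\cap\mathcal F)$. Apply Lemma 5 with $w_S=2^kMn_S$ on $\mathcal F$ and $w_S=0$ elsewhere. $\square$

## 8 Proof of Theorem 7

**Proof of Lemma 9.** For large $k$, every central set $S$ satisfies $|S|\ge k/3$ and $2k^{2/3}\le\varepsilon|S|$. Go through $\mathcal G$ in order of increasing size. Put $S$ into $\mathcal K$ if and only if some $i\in S$ satisfies

$$\sum_{T\in\mathcal K:\ i\in T\subsetneq S}\binom{|S|}{|T|}^{-1}\le\varepsilon. \tag{5}$$

*The core is small.* Take a uniformly random maximal chain of subsets of $[k]$. Condition on its passing through $S\in\mathcal K$, and let $i$ be as in (5). With probability at most $\varepsilon$, the chain meets a smaller member of $\mathcal K$ that contains $i$. It can meet a smaller central set without $i$ only if $i$ is among the first $2k^{2/3}$ elements removed from $S$. This also has probability at most $\varepsilon$.

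Removing the conditioning, $S$ is the smallest member of $\mathcal K$ on the chain with probability at least $(1-2\varepsilon)\binom k{|S|}^{-1}$. These events are disjoint, so $(1-2\varepsilon)\mu(\mathcal K)\le1$.

*The core is large inside each difference.* Put $\mathcal X=\mathcal D\cap(\mathcal G\setminus\mathcal K)$ and $\mathcal Y=\mathcal D\cap\mathcal K$, and assume $\mathcal X\neq\emptyset$. For $S\in\mathcal X$, inequality (5) fails for the element given by (3). Hence

$$\sum_{T\in\mathcal Y:\ T\subsetneq S}\binom{|S|}{|T|}^{-1}>\varepsilon.$$

Split this sum according to $t=\min\{|S\setminus T|,3\}$. Since $|S\setminus T|\le|S|/2$, each term is at most $(9/k)^t$. Put $\gamma=\varepsilon/3^7$. Then for some $t\in\{1,2,3\}$, which we call the *type* of $S$, the corresponding part has at least $\gamma k^t$ terms.

Let $\mathcal X'$ consist of the sets of the most frequent type, so that $|\mathcal X'|\ge|\mathcal X|/3$. To prove (4) it suffices to show that

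$$|\mathcal Y|\ge c\min\{k|\mathcal X'|,\ k^3\}$$

for some $c>0$ depending only on $\gamma$. For type 3 this is immediate.

For type 2, note that two distinct sets have at most $k$ common subsets at distance two from both. Take $m=\min\{|\mathcal X'|,\lfloor\gamma k\rfloor\}$ members of $\mathcal X'$. Inclusion–exclusion gives

$$|\mathcal Y|\ge m\gamma k^2-\binom m2k\ge m\gamma k^2/2,$$

which suffices.

For type 1, join $S\in\mathcal X'$ to $T\in\mathcal Y$ when $T$ is obtained from $S$ by deleting one element. This bipartite graph has at least $\gamma k|\mathcal X'|$ edges. We may assume $|\mathcal Y|<\gamma k|\mathcal X'|/12$. Repeatedly delete vertices of $\mathcal X'$ of degree below $\gamma k/2$ and vertices of $\mathcal Y$ of degree below $6$. At most

$$\gamma k|\mathcal X'|/2+6|\mathcal Y|<\gamma k|\mathcal X'|$$

edges are lost, so a nonempty graph remains.

In this graph, start at a vertex of $\mathcal Y$ and count the walks of six steps that never add or delete the same element twice. At most five edges are forbidden at each step. For large $k$ there are therefore at least $(\gamma k/2-5)^3\ge(\gamma k/4)^3$ such walks. Each ends in $\mathcal Y$, and its endpoint determines the six elements used. Thus $|\mathcal Y|\ge(\gamma k/4)^3/6!$. $\square$

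**Proof of part 1.** By Theorem 3(3) we may assume $r<k$. Put $\varepsilon=\delta/10$ and $M=R/\varepsilon$. We construct weights for Lemma 5.

*Choosing the classes.* Call $S\in\mathcal H$ *exceptional* if it is not central or if $n_S>n/(\varepsilon B)$. By Hoeffding's inequality and $B\ge2^k/(2\sqrt k)$, the number of exceptional sets is at most

$$2^{k+1}e^{-2k^{1/3}}+\varepsilon B\le2\varepsilon B$$

for large $k$. Since $M^r\ge n/(\varepsilon B)$, the rest of $\mathcal H$ splits into bands $\mathcal G_1,\dots,\mathcal G_r$ with $M^{t-1}\le n_S\le M^t$ on $\mathcal G_t$.

Let $\mathcal K_t\subseteq\mathcal G_t$ be given by Lemma 9, and let $\mathcal K=\bigcup_t\mathcal K_t$. Write $x_\ell$ for the fraction of $\ell$-sets that lie in $\mathcal K$. The numbers $(1-2\varepsilon)x_\ell$ lie in $[0,1]$ and have sum at most $r$. Hence

$$|\mathcal K|=\sum_\ell x_\ell\binom k\ell\le\frac{\Sigma_r}{1-2\varepsilon}.$$

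Sample each set of $\bigcup_t\mathcal G_t\setminus\mathcal K$ independently with probability $1/k$. With $\kappa=4CM/(\varepsilon^2k)$, define

$$w_S=\begin{cases}n_S&\text{if $S$ is exceptional},\\(1+\kappa)n_S&\text{if }S\in\mathcal K,\\kn_S/(1-\varepsilon)&\text{if $S$ is sampled},\\0&\text{otherwise.}\end{cases}$$

*No difference loses weight.* Fix a difference $\mathcal D$ and a band $t$. Put $\mathcal X=\mathcal D\cap(\mathcal G_t\setminus\mathcal K_t)$, $\mathcal Y=\mathcal D\cap\mathcal K_t$ and $b=M^t$.

Suppose first that $n(\mathcal X)\le4k^2b/\varepsilon^2$. We also have $n(\mathcal X)\le b|\mathcal X|$ and $b|\mathcal Y|\le Mn(\mathcal Y)$. By (4),

$$n(\mathcal X)\le\frac{4b}{\varepsilon^2}\min\{|\mathcal X|,k^2\}\le\frac{4C}{\varepsilon^2k}\,b|\mathcal Y|\le\kappa\,n(\mathcal Y).$$

So $w(\mathcal Y)\ge n(\mathcal X)+n(\mathcal Y)$ in every outcome.

Otherwise, consider the sum of $n_S/b$ over the sampled $S\in\mathcal X$. It is a sum of independent $[0,1]$-valued variables with mean $n(\mathcal X)/(kb)>4k/\varepsilon^2$. By the Chernoff bound, it falls below $1-\varepsilon$ times its mean with probability at most $e^{-2k}$. Outside this event $w(\mathcal X)\ge n(\mathcal X)$, and $w(\mathcal Y)\ge n(\mathcal Y)$ always holds.

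A union bound now shows that $w(\mathcal D)\ge n(\mathcal D)$ for all differences, except with probability at most $k4^ke^{-2k}=o(1)$.

*Size and expectation.* By Markov's inequality, more than $\varepsilon B$ sets are sampled with probability at most $2^k/(\varepsilon kB)=o(1)$. Condition on neither failure occurring. For large $k$ this event has probability at least $1-\varepsilon$. The number of nonzero weights is then at most

$$3\varepsilon B+\Sigma_r/(1-2\varepsilon)\le(1+\delta)\Sigma_r\le g,$$

and $\mathbb Ew_S\le((1-\varepsilon)^{-2}+\kappa)n_S$. Lemma 5 gives the ratio

$$1+2(1-\varepsilon)^{-2}+2\kappa\le3+\delta+\frac{8C}{\varepsilon^3}\cdot\frac Rk.\qquad\square$$

**Proof of part 2.** There is nothing to prove if $R\le8k$. Otherwise put $M=\lfloor R/2\rfloor\ge R/4>2k$. Let $\mathcal F$ consist of all sets of $\min\{r+1,k\}$ consecutive positive sizes, chosen so that $|\mathcal F|=\Sigma_{r+1}$. If $a$ is the least of these sizes, put $n_S=M^{|S|-a}$.

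The sum of the $n_S$ is at most $2BM^r\le n$. For any $i\in S$,

$$\sum_{T\in\mathcal F:\ i\in T\subsetneq S}n_T\le n_S\bigl((1+1/M)^{k-1}-1\bigr)\le\frac{2k}Mn_S.$$

Apply Lemma 6 with $L=M/(2k)\ge R/(8k)$. $\square$

## 9 Proof of Theorem 10

**Upper bound.** Put $t=\lfloor g/N\rfloor$ and $\eta=t^{-1/2}$. From each class in $\mathcal H$, select $t$ columns independently and uniformly. Give each selected column of class $S$ the weight $n_S/t$, let $\Phi$ choose a nearest pattern, and take $\mathbf Q=\mathbf V$.

Fix a row with pattern $c_Z$ in $\mathbf U\mathbf V$. Let $p_S$ be the fraction of its entries in class $S$ that differ from $c_Z(S)$, and let $\hat p_S$ be the same fraction in the sample. If $\Phi$ chooses $c_{Z'}$ and $\mathcal D=\mathcal D(Z,Z')\cap\mathcal H$, then $\sum_{S\in\mathcal D}n_S(1-2\hat p_S)\le0$. Subtracting $1+\eta$ times this sum, we bound the excess error of the row by

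$$\sum_{S\in\mathcal D}n_S(1-2p_S)\le\sum_{S\in\mathcal H}n_S\bigl(Y_S-\eta(1-2p_S)\bigr)_+,$$

where $Y_S=2(1+\eta)(\hat p_S-p_S)$. Note that $\mathbb EY_S^2\le16\eta^2p_S$.

If $p_S\le1/4$, the inequality $(y-a)_+\le y^2/(4a)$, valid for $a>0$, bounds the expected positive part by $8\eta p_S$. If $p_S>1/4$, it is at most

$$\mathbb E|Y_S|+\eta\le4\eta\sqrt{p_S}+\eta\le12\eta p_S.$$

Summing over classes and rows, the expected excess is at most $12\eta\,\mathrm{OPT}_k$. Since $t\ge g/(2N)$, we have $12\eta\le17\sqrt{N/g}$. The bound $\phi(k,N)\le3$ is Theorem 3(3).

**Lower bound.** Fix a rational $p\in(0,1/2)$ and large integers $q,M$. Define a distribution $\nu$ on $\{0,1\}^q$ by drawing a fair bit $b$ and flipping each of $q$ copies of it independently with probability $p$. Let $\theta_s$ be the least probability of error in guessing $b$ from $s$ coordinates.

For every nonempty $S\subseteq[k]$ and $a\in[q]$, create a group $(S,a)$ of $M^{|S|}$ identical columns. The rows form one block for each $S$. For every $y\in\{0,1\}^q$, block $S$ contains $m\nu(y)M^{-|S|}$ copies of the row that equals $y_a$ on group $(S,a)$ and $c_S(T)$ on group $(T,a)$ for $T\ne S$. Here $m$ is chosen to make all multiplicities integers.

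Approximate each row of block $S$ by the better of $c_S$ and $c_{S\setminus\{i\}}$, for any $i\in S$. By (2), this gives

$$\mathrm{OPT}_k\le Nmq\,(p+2^k/M).$$

Suppose a solution selects columns from $s_S$ of the groups $(S,a)$, so that $\sum_Ss_S\le g$. In block $S$, its output depends only on those $s_S$ coordinates of $y$. Any function of them mispredicts another coordinate with probability at least $p+(1-2p)\theta_{s_S}$. The error in this block is thus at least $m(q-g)(p+(1-2p)\theta_{s_S})$. Letting $q,M\to\infty$, we obtain

$$\phi(k,g)\ge1+\frac{1-2p}p\cdot\min_{\sum_Ss_S\le g}\ \frac1N\sum_S\theta_{s_S}. \tag{6}$$

For $g=N$, take $p\le1/(2N)$. Either some $s_S$ is $0$ or all equal $1$. Since $\theta_0=1/2$ and $\theta_1=p$, the minimum in (6) is at least $p$. Thus $\phi(k,N)\ge2-2p$, and we let $p\to0$.

For general $g$, take $p=1/2-\gamma$ with rational $0<\gamma\le\frac18\sqrt{N/g}$. At least half of the $s_S$ are at most $2g/N$. The relative entropy between the two possible laws of one coordinate is

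$$2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.$$

By Pinsker's inequality, the two laws of $s\le2g/N$ coordinates have total variation distance at most $\gamma\sqrt{8s}\le1/2$. Hence $\theta_s\ge1/4$. Now (6) gives $\phi(k,g)\ge1+\gamma/2$, and we let $\gamma$ tend to $\frac18\sqrt{N/g}$. $\square$

## 10 Proof of Theorem 12

**Lower bound.** Consider a scheme with ratio $\rho<\infty$, and fix an integer $M>2^{N+1}\rho$. Let $S_1,\dots,S_N$ be any ordering of the nonempty subsets of $[k]$ by non-decreasing size. Create $M^a$ identical columns for $S_a$, so that rows are vectors in $\{0,1\}^N$. Note that $c_{S_a}$ is the only pattern whose last zero is in position $a$.

Put $m=M^N$. The matrix has $m$ copies of every pattern. For each $a$, it also has $m/M^a$ copies of every vector whose last zero is in position $a$. Replacing such a vector by $c_{S_a}$ costs at most $2M^{a-1}$ per copy. So $\mathrm{OPT}_k\le2^{N+1}m/M$, and the scheme has a solution with error below $m$.

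Equal rows receive equal approximations, so this solution reproduces all $2^k$ patterns exactly. The rows of $\mathbf Q$ have at most $2^k$ unions, and these must therefore be precisely the patterns. It follows that the rows of $\mathbf Q$ are the $k$ minimal nonzero patterns $c_{[k]\setminus\{i\}}$. After permuting the $k$ outputs of $\Phi$, an output with zero set $Z$ produces $c_Z$.

For a vector whose last zero is in position $a$, a mistake in any position $a'\ge a$ costs at least $m$ in total. Its output must therefore have zero set $S_a$. The all-one vector has an output with empty zero set. Comparing it with the vectors that have a single zero, we see that every group is selected, and hence selected exactly once.

The permuted map now determines the ordering. Inputs with one zero reveal which set belongs to each input position, and inputs with two zeros reveal which of two sets comes later. Consequently

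$$2^f\,k!\ \ge\ \prod_{\ell=1}^k\binom k\ell!\ \ge\ \frac{N!}{k^N},$$

where the last step bounds a multinomial coefficient by $k^N$. Taking logarithms gives $f\ge k2^k-O(2^k\log k)$.

**Upper bound.** Put $\eta=1/k$, and let $G$ be the least power of $1+\eta$ that is at least $N/\eta$. List $\mathcal H$ as $S_1,S_2,\dots$ by non-increasing class size. Let $\tilde n_a$ be $n_{S_a}$ rounded up to a power of $1+\eta$. Define positive weights, up to a common factor, by

$$w_{S_a}/w_{S_{a+1}}=\min\{G,\ \tilde n_a/\tilde n_{a+1}\}.$$

The list, padded with empty sets, takes $kN$ bits. Each ratio has $O(k^2)$ possible values. Together they form advice of the stated size. Select columns and define $\Phi$ as in the proof of Lemma 5, using these weights and a fixed rule for ties.

For one row, let $\mathcal E,\mathcal E'$ be as in that proof, so that $w(\mathcal E')\le w(\mathcal E)$. We claim that $n(\mathcal E')\le(1+\eta)^2n(\mathcal E)$, and we may assume $\mathcal E'\ne\emptyset$.

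Cut the list into blocks wherever the ratio of weights equals $G$. Let $\mathcal B$ be the first block that meets $\mathcal E\cup\mathcal E'$, and scale $w$ to agree with $\tilde n$ on $\mathcal B$. Then $w_S\ge n_S$ on $\mathcal B$ and on all later blocks. The later blocks have total weight at most $\eta$ times the least weight in $\mathcal B$. So $\mathcal E$ meets $\mathcal B$, since otherwise $w(\mathcal E)<w(\mathcal E')$. Therefore

$$n(\mathcal E')\le w(\mathcal E')\le w(\mathcal E)\le(1+\eta)\,w(\mathcal E\cap\mathcal B)\le(1+\eta)^2n(\mathcal E),$$

as claimed.

In this row, $\mathbf U\mathbf V$ and $\mathbf P\mathbf V$ differ in at most $n(\mathcal E)+n(\mathcal E')\le(2+3\eta)n(\mathcal E)$ entries. The sum of $n(\mathcal E)$ over all rows is $\sum_Sn_Se_S\le\mathrm{OPT}_k$. The total error is thus at most $(3+3/k)\mathrm{OPT}_k$. $\square$
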